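# A Short Convergence Proof for Multiclass Learning with Complex Metrics and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narasimhan, Ramaswamy, Tavker, Khurana, Netrapalli and Agarwal showed that a convex Lipschitz function of the confusion matrix can be minimized under convex Lipschitz constraints with logarithmically many calls to an approximate cost-sensitive learner. We give a one-page proof of their theorem, for the same algorithm and the same number of iterations, with slightly sharper bounds. Earlier arguments first analyze a dual problem and then recover a primal solution from it. Ours starts from the Karush–Kuhn–Tucker (KKT) multiplier of the algorithm's own output and bounds the output's loss using a single cut. It needs no dual function, minimax exchange, accuracy certificate or repair of an infeasible mixture. Choosing the multiplier at the output also gives a short proof of their theorem on gradient descent-ascent.

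## 1 Introduction

Classifiers are often judged by quantities that are not averages of per-example losses, such as the worst per-class error. They may also have to meet requirements on coverage or fairness. Narasimhan et al. (2022) treat these tasks as optimization problems over the set of achievable confusion matrices. The learner reaches this set only through an approximate linear minimization oracle (LMO), that is, a cost-sensitive learner.

That paper proves eight convergence theorems without singling one out. We take its main theorem to be Theorem 18, on the constrained ellipsoid algorithm. (Numbering and comments refer to the arXiv version of October 2022.) This theorem covers all convex Lipschitz metrics and constraints, and it is the only constrained result there whose oracle complexity is logarithmic in the accuracy. Its proof takes twelve lemmas and an auxiliary theorem, which prompts the following question:

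*Can the loss of the returned classifier be bounded directly, without first showing that a dual problem has been solved?*

We show that it can. The algorithm ends by optimizing over mixtures of the classifiers it has collected, and this last program has a KKT multiplier $z^*$. Each oracle call defines an affine function of the multipliers. At $z^*$, that function is at least the loss of the output. At the queried multiplier, it is at most the optimal loss plus the oracle's error. Since the ellipsoids lose volume, some call must cut off a point close to $z^*$. Comparing the two bounds at that call proves the theorem.

### 1.1 Further Related Work

Earlier analyses follow one of two routes.

The first solves the primal problem restricted to the oracle's answers. This idea goes back to Grötschel et al. (1981) and Karmarkar and Karp (1982), and Narasimhan et al. (2022) take it from Lee et al. (2015). Their proof is the closest to ours. They show that the dual function is Lipschitz, that the cuts are approximate supergradients, and that the iterates nearly maximize it. They then apply this result to a second, restricted dual function, compare the two functions, and return to the primal by the minimax theorem. A last step compares the programs built from true and from estimated confusion matrices. We keep their observation that the cuts remain valid for the restricted problem, but use none of these intermediate results.

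The second route uses accuracy certificates (Nemirovski et al., 2010; Cox et al., 2014). Gladin et al. (2023) extend these to inexact oracles and nonlinear constraints, and Halbey et al. (2027) apply them to convex minimization with an exact LMO. The mixing weights can also be obtained from the minimax theorem (Fomin and Gasnikov, 2026, Lemma 12). The shortest proof of Theorem 18 that we can assemble from these works has four steps:

1. Apply a volume bound to the cuts.
2. Extract weights, by a certificate construction or by minimax.
3. Average the iterates, and bound the loss and constraint violation of the average.
4. Mix the average with a strictly feasible point, so that it is admissible in the final program.

Our proof replaces steps 2–4 by one use of the KKT conditions and never constructs a competing mixture.

The ingredients are classical. The volume comparison with a shrunken copy of the domain is standard (Nemirovski and Yudin, 1983; Bubeck, 2015). So is bounding multipliers through a strictly feasible point, and both devices appear in Narasimhan et al. (2022). Multipliers of a restricted problem serve as the queries in column generation (Dantzig and Wolfe, 1960), whereas here they enter only the analysis. Our contribution is to center the volume argument at such a multiplier and read off the primal guarantee from one cut.

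The descent-ascent algorithm builds on Agarwal et al. (2018) and Narasimhan et al. (2019); Asgari and Neely (2023) study a related method. Our analysis of it uses the regret bound of Zinkevich (2003), as the original does.

### 1.2 Contributions

- We reprove Theorem 18 of Narasimhan et al. (2022) in full. The proof relies on two textbook facts: the KKT theorem and the volume decrease in one ellipsoid step (Section 3.1).
- We reprove their Theorem 17, on constrained descent-ascent, without any duality theorem (Section 3.2).
- We recover their unconstrained Theorems 13 and 14 (Section 3.3), and statistical consistency with a plug-in oracle (Section 4).

Their Frank-Wolfe and bisection algorithms are not revisited. Appendix A contains the proofs.

## 2 Preliminaries

**Notations.** We write $\Delta_d$ for the probability simplex in $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are coordinatewise, and logarithms are natural.

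### 2.1 Metrics and Constraints Based on the Confusion Matrix

Let $D$ be a distribution over instances and $n\ge2$ labels. A randomized classifier $h:\mathcal X\to\Delta_n$ has confusion matrix
$$C_{ij}[h]=\mathbf P_{(X,Y)\sim D,\ \hat Y\sim h(X)}(Y=i,\ \hat Y=j).$$
We regard $C[h]$ as a point of $\Delta_d$ with $d=n^2$, and let $\mathcal C$ be the set of all such points. Mixing classifiers mixes their confusion matrices with the same weights.

Given a metric $\psi$ and constraints $\phi=(\phi_1,\dots,\phi_K)$, the optimal loss is
$$\psi^*=\inf\{\psi(C): C\in\mathcal C,\ \phi(C)\le0\}.$$

**Assumption 1 (Convex Lipschitz metrics).** The functions $\psi:[0,1]^d\to[0,1]$ and $\phi_k:[0,1]^d\to[-1,1]$ are convex and $L$-Lipschitz.

We extend each such function $f$ to $\mathbb R^d$ by $x\mapsto\min_{y\in[0,1]^d}\{f(y)+L\|x-y\|\}$. The extension is convex, is $L$-Lipschitz, and agrees with $f$ on the cube. Subgradients always refer to these extensions.

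Both algorithms use the Lagrangian
$$\mathcal L(C,\xi,z)=\psi(\xi)+\langle\lambda,C-\xi\rangle+\langle\mu,\phi(\xi)\rangle,\qquad z=(\lambda,\mu)\in\mathbb R^d\times\mathbb R^K .$$
It is affine in $z$, with gradient $(C-\xi,\phi(\xi))$. We put $\bar d=d+K$.

### 2.2 Linear Minimization Oracle

**Definition 1 (Approximate LMO).** Given a loss vector $\mathbf L\in[0,1]^d$ and a sample $S$, an oracle returns a classifier $g$ and an estimate $\Gamma\in[0,1]^d$. Call $S$ *good* if, for every $\mathbf L$,
$$\langle\mathbf L,C[g]-C\rangle\le\rho\ \text{ for all }C\in\mathcal C,\qquad \|\Gamma-C[g]\|_\infty\le\rho'.$$
The oracle is *$(\rho,\rho',\delta)$-approximate* if $S\sim D^N$ is good with probability at least $1-\delta$.

The estimates must lie in $[0,1]^d$ for the given metrics to be evaluated on them. Clipping ensures this without increasing their error.

The algorithms query signed vectors $\lambda$. We write $\Omega(\lambda)$ for the oracle's answer to the shifted and rescaled loss $\mathbf L=(\lambda+\|\lambda\|_\infty\mathbf 1)/(2\|\lambda\|_\infty)$, with $\mathbf L=0$ if $\lambda=0$. The shift cancels in $\langle\mathbf L,C[g]-C\rangle$, because both matrices have entries summing to one. On a good sample, $(g,\Gamma)=\Omega(\lambda)$ therefore satisfies
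$$\|\Gamma-C[g]\|\le\sqrt d\rho',\qquad \langle\lambda,\Gamma-C\rangle\le\tau\|\lambda\|\quad\text{for all }C\in\mathcal C,\tag{1}$$
where $\tau=2\rho+\sqrt d\rho'$. We also write $\rho^{\rm eff}=\rho+\sqrt d\rho'$.

## 3 Algorithms for Constrained Problems

### 3.1 Ellipsoid Algorithm for Non-smooth Convex Metrics

For an ellipsoid $E$ with center $c$ and a vector $w\ne0$, let $\mathrm{JLE}(E,w)$ be the smallest ellipsoid containing $\{z\in E:\langle w,z-c\rangle\ge0\}$. The following is Algorithm 7 of Narasimhan et al. (2022).

**Algorithm 1 (ConEllipsoid).** The inputs are a radius $a$, a number of steps $T$, and an initial pair $(h^0,C^0)$.

1. Let $E^0\subset\mathbb R^{\bar d}$ be the ball of radius $a$ about the origin.
2. For $t=0,\dots,T-1$, with $z^t=(\lambda^t,\mu^t)$ the center of $E^t$:
   - If $\|z^t\|>a$, set $w^t=-z^t$ and $(h^t,C^t)=(h^0,C^0)$.
   - Else, if $\mu^t\not\ge0$, set $w^t=(0,\max(-\mu^t,0))$ and $(h^t,C^t)=(h^0,C^0)$.
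   - Else take an *oracle step*: set $(h^t,C^t)=\Omega(\lambda^t)$, choose $\xi^t\in\arg\min_{\xi\in\Delta_d}\mathcal L(C^t,\xi,z^t)$, and set $w^t=(C^t-\xi^t,\phi(\xi^t))$.
   - In all cases, set $E^{t+1}=\mathrm{JLE}(E^t,w^t)$.
3. Let $\alpha^*\in\Delta_T$ minimize $\psi(\sum_t\alpha_tC^t)$ subject to $\phi(\sum_t\alpha_tC^t)\le0$.
4. Return $\bar h=\sum_t\alpha^*_th^t$.

As in the original, the given pair $(h^0,C^0)$ serves as the answer to the first query $\lambda^0=0$, for which every classifier is optimal. If an oracle step produces $w^t=0$, no cut is defined, and we go to line 3 with the pairs collected so far.

**Theorem 2 (Convergence of ConEllipsoid).** *Let Assumption 1 hold, and let the oracle be $(\rho,\rho',\delta)$-approximate. Suppose that $C^0=C[h^0]$ and that $\phi_k(C^0)\le-r$ for all $k$, where $r>0$. Let $\epsilon\in(0,1)$,*
$$a\ge L+\frac{L+1}{r},\qquad T>2\bar d^{\,2}\log(\bar d/\epsilon).$$
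*With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\textbf{Optimality:}\quad\psi(C[\bar h])\le\psi^*+\frac{4a\epsilon}{\sqrt{\bar d}}+2a\rho^{\rm eff};$$
$$\textbf{Feasibility:}\quad\phi_k(C[\bar h])\le L\sqrt d\rho'\quad\text{for all }k.$$

The proof is in Appendix A.2.

The original theorem has the same $T$ and requires $a>2(L+(L+1)/r)$. Its explicit bounds are $4a\epsilon+4a(\rho+2\sqrt d\rho')$ for optimality and $a(\rho+2\sqrt d\rho')$ for feasibility. Theorem 2 implies both.

Working with the estimates $C^t$ throughout also avoids a delicate point. Lemma 46 of the original compares $\alpha^*$ with weights that are feasible for the true matrices $C[h^t]$. Such weights need not be feasible for the estimates, so that comparison needs a further argument. Our proof makes no such comparison.

### 3.2 Gradient Descent-Ascent Algorithm for Non-smooth Convex Metrics

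We use the parameters of Theorem 17 of Narasimhan et al. (2022). Put $\bar L=4L(1+1/r)+2/r$ and $\kappa=1+2\sqrt K$, and let
$$W=\{(\lambda,\mu):\ \|\lambda\|\le2L(1+1/r),\ \mu\ge0,\ \|\mu\|_1\le2/r\},$$
$$\eta=\frac1{\bar L\sqrt{2T}},\qquad\eta'=\frac{\bar L}{\kappa\sqrt{2T}}.$$
Below, $\Pi$ denotes Euclidean projection.

**Algorithm 2 (ConGDA).** Start from any $\xi^0\in\Delta_d$ and $z^0\in W$.

1. For $t=0,\dots,T-1$:
   - Set $(h^t,C^t)=\Omega(\lambda^t)$ and $w^t=(C^t-\xi^t,\phi(\xi^t))$.
   - Choose a subgradient $s^t$ of $\mathcal L(C^t,\cdot,z^t)$ at $\xi^t$.
   - Set $\xi^{t+1}=\Pi_{\Delta_d}(\xi^t-\eta s^t)$ and $z^{t+1}=\Pi_W(z^t+\eta'w^t)$.
2. Return $\bar h=\frac1T\sum_th^t$.

The original pseudocode (Algorithm 6) projects $\xi$ onto $[0,1]^d$, while the accompanying formulation and the unconstrained version use $\Delta_d$. We follow the latter.

**Theorem 3 (Convergence of ConGDA).** *Let Assumption 1 hold, and let the oracle be $(\rho,\rho',\delta)$-approximate with $\sqrt d\rho'\le1$. Suppose some $C'\in\mathcal C$ has $\phi_k(C')\le-r$ for all $k$, where $r>0$. Put $\gamma=\bar L\,(7\kappa/\sqrt T+\rho^{\rm eff})$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*

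$$\textbf{Optimality:}\quad\psi(C[\bar h])\le\psi^*+\gamma;$$
$$\textbf{Feasibility:}\quad\phi_k(C[\bar h])\le r\gamma\quad\text{for all }k.$$

The proof is in Appendix A.3.

Thus $T=O((K+1)/\epsilon^2)$ steps make both gaps $O(\epsilon+\rho^{\rm eff})$, with constants depending only on $L$ and $r$. This is the original guarantee. If $\sqrt d\rho'>1$, it holds trivially, since both gaps are at most one.

### 3.3 Unconstrained Problems as a Special Case

For $K=0$, both proofs apply with $\mu$ absent and $1/r$ read as zero. In Algorithm 1, the pair $(h^0,C^0)$ may then be the oracle's answer $\Omega(0)$, since the proof uses only its accuracy. The choices $a=2L$ and $\bar L=4L$ give Theorems 14 and 13 of Narasimhan et al. (2022).

## 4 Plug-in Based Linear Minimization Oracle

For completeness, we recall how Narasimhan et al. (2022) pass from such guarantees to consistency. This part of their argument is unchanged.

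Let $p(x)\in\Delta_n$ be the vector of conditional class probabilities, and let $\hat p$ be an estimate learned independently of $S$. The plug-in oracle returns $g(x)=\arg\min_j\sum_i\hat p_i(x)\mathbf L_{ij}$, breaking ties toward the larger index. Its estimate $\Gamma$ is the empirical confusion matrix of $g$ on $S$.

**Proposition 4 (Accuracy of the plug-in LMO).** *For fixed $\hat p$, the plug-in oracle is $(\rho,\rho',\delta)$-approximate with*
$$\rho=\mathbf E_X\|\hat p(X)-p(X)\|_1,\qquad\rho'=\sqrt{\frac{32\,\big(d\log(N+1)+\log(8d/\delta)\big)}N}.$$

The proof is in Appendix A.4.

Suppose that $\rho\to0$ in probability as $N\to\infty$. Take $\delta=1/N$, with $\epsilon=1/\sqrt N$ in Theorem 2 or $T=N$ in Theorem 3. All error terms then vanish in probability, so both algorithms are consistent.

## 5 Conclusions

Both convergence theorems follow from evaluating the Lagrangian at a multiplier determined by the algorithm's output. For the ellipsoid method, this is the KKT multiplier of the final program. For descent-ascent, it comes from a subgradient at the averaged confusion matrix. Neither proof needs an optimal multiplier for the population problem, or closedness of $\mathcal C$.

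The proof of Theorem 2 uses only two properties of the ellipsoids: each contains the retained half of its predecessor, and the last has small volume. It therefore applies to any other cutting-plane rule with these properties.

## Appendix A. Proofs

### A.1 Textbook Facts

**Fact 5 (KKT conditions;** Rockafellar, 1970, Corollary 28.2.1 and Theorems 28.1 and 27.4**).** *Let $\psi,\phi_1,\dots,\phi_K:\mathbb R^d\to\mathbb R$ be convex. Let $P$ be a convex set containing a point at which every $\phi_k$ is negative, and let $\hat C$ minimize $\psi$ over $\{C\in P:\phi(C)\le0\}$. Then there are $\mu^*\ge0$ and a subgradient $\lambda^*$ of $\psi+\langle\mu^*,\phi\rangle$ at $\hat C$ such that*
$$\langle\mu^*,\phi(\hat C)\rangle=0,\qquad\langle\lambda^*,C-\hat C\rangle\ge0\quad\text{for all }C\in P.$$

**Fact 6 (One ellipsoid step;** Bubeck, 2015, Lemma 2.3**).** *In dimension $m\ge2$, we have $\operatorname{vol}\mathrm{JLE}(E,w)\le e^{-1/(2m)}\operatorname{vol}E$.*

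Here is the usual verification. Choose affine coordinates in which the retained half of $E$ is $\{\|x\|\le1,\ x_1\ge0\}$. The update produces the ellipsoid
$$((m+1)x_1-1)^2+(m^2-1)\sum_{i\ge2}x_i^2\le m^2.$$
It contains the half ball, on which the left side is at most $m^2-2(m+1)x_1(1-x_1)$. Its volume relative to the ball is $[(1+\frac1m)^{m+1}(1-\frac1m)^{m-1}]^{-1/2}$. Now apply $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ with $u=1/m$.

### A.2 Proof of Theorem 2 (Ellipsoid for Constrained Problems)

Fix a good sample. Let $\hat C=\sum_t\alpha_t^*C^t$, which exists because $C^0$ is feasible in line 3. Let $Z=\{(\lambda,\mu)\in E^0:\mu\ge0\}$.

**The multiplier of the output.** Apply Fact 5 to $\hat C$ and $P=\operatorname{conv}\{C^t\}_t$, which contains the strictly feasible point $C^0$. Write $z^*=(\lambda^*,\mu^*)$. For every $t$ and every $\xi$, the subgradient inequality gives
$$\mathcal L(C^t,\xi,z^*)\ \ge\ \psi(\hat C)+\langle\lambda^*,\xi-\hat C\rangle+\langle\lambda^*,C^t-\xi\rangle\ \ge\ \psi(\hat C).\tag{2}$$
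Taking $t=0$ and $\xi=C^0$ yields $1-r\|\mu^*\|_1\ge0$. Hence $\psi+\langle\mu^*,\phi\rangle$ is $L(1+1/r)$-Lipschitz, and $\|\lambda^*\|\le L(1+1/r)$. Thus $\|z^*\|\le L(1+1/r)+1/r\le a$, so $z^*\in Z$.

**A cut near the multiplier.** We claim that some oracle step $t$ and some point $z$ satisfy
$$\|z-z^*\|\le4a\epsilon/\bar d,\qquad\langle w^t,z-z^t\rangle\le0.\tag{3}$$
If the loop stops with $w^t=0$, take $z=z^*$.

Otherwise, put $\theta=2\epsilon/\bar d<1$ and $B=(1-\theta)z^*+\theta Z$. This set lies in $Z$, and its points are within $2a\theta$ of $z^*$. By Fact 6 and the choice of $T$,
$$\frac{\operatorname{vol}B}{\operatorname{vol}E^0}=\theta^{\bar d}\,2^{-K}\ \ge\ (\epsilon/\bar d)^{\bar d}\ >\ e^{-T/(2\bar d)}\ \ge\ \frac{\operatorname{vol}E^T}{\operatorname{vol}E^0}.$$
So some $z=(\lambda,\mu)\in B$ lies in $E^t\setminus E^{t+1}$ for some $t$, which forces $\langle w^t,z-z^t\rangle<0$.

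This must be an oracle step, because the other two cuts retain all of $Z$. Indeed, $\langle-z^t,z-z^t\rangle\ge0$ when $\|z\|\le a<\|z^t\|$, and $\langle\max(-\mu^t,0),\mu-\mu^t\rangle\ge0$ when $\mu\ge0$. This proves (3).

**The bound at that cut.** The function $\mathcal L(C^t,\xi^t,\cdot)$ is affine with gradient $w^t$. The entries of $w^t$ lie in $[-1,1]$, so $\|w^t\|\le\sqrt{\bar d}$. By (3),
$$\langle w^t,z^*-z^t\rangle\le\langle w^t,z^*-z\rangle\le4a\epsilon/\sqrt{\bar d}.$$
Therefore, for every $C\in\mathcal C$ with $\phi(C)\le0$,
$$
\begin{aligned}
\psi(\hat C)&\le\mathcal L(C^t,\xi^t,z^*)&&\text{by (2)}\\
&\le\mathcal L(C^t,\xi^t,z^t)+4a\epsilon/\sqrt{\bar d}\\
&\le\mathcal L(C^t,C,z^t)+4a\epsilon/\sqrt{\bar d}&&\text{by the choice of }\xi^t\\
&\le\psi(C)+a\tau+4a\epsilon/\sqrt{\bar d}&&\text{by (1), }\|\lambda^t\|\le a\text{ and }\mu^t\ge0.
\end{aligned}
$$

Finally, $\|C[\bar h]-\hat C\|\le\sum_t\alpha_t^*\|C[h^t]-C^t\|\le\sqrt d\rho'$. Passing from $\hat C$ to $C[\bar h]$ thus changes $\psi$ and each $\phi_k$ by at most $L\sqrt d\rho'$. Feasibility follows from $\phi(\hat C)\le0$. Optimality follows by taking the infimum over $C$ and using $a\tau+L\sqrt d\rho'\le2a\rho^{\rm eff}$. ∎

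### A.3 Proof of Theorem 3 (GDA for Constrained Problems)

Fix a good sample. Put $\bar C=C[\bar h]$ and $V=\max\{0,\phi_1(\bar C),\dots,\phi_K(\bar C)\}$. Note that $\|\lambda\|\le\bar L/2$ throughout $W$.

**The multiplier of the output.** If $V>0$, let $\mu^*$ have weight $2/r$ on a most violated constraint and zero elsewhere. Otherwise let $\mu^*=0$. Let $\lambda^*$ be a subgradient of $\psi+\langle\mu^*,\phi\rangle$ at $\bar C$. Then $\|\lambda^*\|\le L(1+2/r)$, so $z^*=(\lambda^*,\mu^*)\in W$.

The subgradient inequality gives $\mathcal L(C^t,\xi^t,z^*)\ge\psi(\bar C)+2V/r+\langle\lambda^*,C^t-\bar C\rangle$. The average of the $C^t$ is within $\sqrt d\rho'$ of $\bar C$, so
$$\frac1T\sum_t\mathcal L(C^t,\xi^t,z^*)\ \ge\ \psi(\bar C)+\frac{2V}r-\frac{\bar L}2\sqrt d\rho'.\tag{4}$$

**The regret bound.** Let $C\in\mathcal C$ satisfy $\phi(C)\le0$. Since $\mathcal L$ is affine in $z$ and convex in $\xi$,
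$$\mathcal L(C^t,\xi^t,z^*)\le\mathcal L(C^t,C,z^t)+\langle s^t,\xi^t-C\rangle+\langle w^t,z^*-z^t\rangle.\tag{5}$$
By (1), the first term on the right is at most $\psi(C)+\bar L\tau/2$.

For the other two terms, consider projected steps $x^{t+1}=\Pi(x^t-\sigma v^t)$ on a closed convex set of diameter at most $R$, with $\|v^t\|\le G$. For any $x$ in the set,
$$\|x^{t+1}-x\|^2\le\|x^t-x\|^2-2\sigma\langle v^t,x^t-x\rangle+\sigma^2G^2.$$
Summing gives $\frac1T\sum_t\langle v^t,x^t-x\rangle\le R^2/(2\sigma T)+\sigma G^2/2$. We apply this twice.

- For $\xi$, take $\sigma=\eta$, $R^2=2$ and $G=\bar L$, since $\|s^t\|\le3L+4L/r$. The bound is at most $2\bar L/\sqrt T$.
- For $z$, take $v^t=-w^t$, $\sigma=\eta'$, $R^2=2\bar L^2$ and $G=3\kappa$, since $\|w^t\|\le\sqrt d\rho'+\sqrt2+\sqrt K$. The bound is at most $5\kappa\bar L/\sqrt T$.

Average (5), combine it with (4), and take the infimum over $C$. This gives
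$$\psi(\bar C)+2V/r\le\psi^*+\gamma,\tag{6}$$
which proves optimality.

**Feasibility.** For $K\ge1$, the point $(r\bar C+VC')/(r+V)$ lies in $\mathcal C$ and satisfies all constraints, by convexity. Since $\psi$ is convex with values in $[0,1]$, it follows that $\psi^*\le\psi(\bar C)+V/r$. Substituting into (6) gives $V\le r\gamma$. ∎

### A.4 Proof of Proposition 4 (Plug-in LMO)

Let $\ell_1,\dots,\ell_n\in[0,1]^n$ be the columns of $\mathbf L$. For every $x$ and $j$, the definition of $g$ gives
$$\langle p(x),\ell_{g(x)}-\ell_j\rangle\le\langle p(x)-\hat p(x),\ell_{g(x)}-\ell_j\rangle\le\|p(x)-\hat p(x)\|_1.$$
Averaging over $j\sim h(X)$ and over $X$ yields $\langle\mathbf L,C[g]-C[h]\rangle\le\rho$ for every classifier $h$.

Now fix $i$ and $j$. The condition $g(x)=j$ is an intersection of $n-1$ homogeneous halfspaces in $\hat p(x)\in\mathbb R^n$, each open or closed according to the tie rule. Each of these halfspace families has VC dimension at most $n$. By Sauer's lemma, as $\mathbf L$ varies, the events $\{Y=i,\ g(X)=j\}$ pick out at most $(N+1)^{n(n-1)}\le(N+1)^d$ subsets of any $N$ points.

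The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) applies to any family of events that picks out at most $s$ subsets of any $N$ points. It bounds by $8s\,e^{-Nu^2/32}$ the probability that some event's empirical frequency differs from its probability by more than $u$. Taking $u=\rho'$ and a union bound over the $d$ pairs $(i,j)$ gives failure probability at most $\delta$. ∎
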